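# How Many Features Can Be Important? A Sharp Budget for Distributional Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional values explain a probabilistic classifier by recording how each feature flips the predicted class, and they score a feature by the probability of a flip. These scores have no fixed total, so it is unclear how many can be large at once. We answer this for models with additive logits, such as multiclass logistic regression. With $d$ classes and Shapley weights, the largest possible number of features with importance at least $\alpha$ is $(\pi/2+o(1))(d-1)^2/\alpha^2$ as $\alpha\to0$, uniformly in $d$. The supremum of the sum of squared scores, over any number of features, is $(\pi/2+o(1))d^2$ as $d\to\infty$. We also determine the maximal average sensitivity of an argmax of $d$ affine functions of $n$ bits. This removes a factor $\sqrt{\log d}$ from the bound implied by Kane's theorem and gives the leading constant whenever $d=o(\sqrt n)$.

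## 1. Introduction

Game-theoretic methods in explainable AI (XAI), such as SHAP (Lundberg & Lee, 2017), divide a prediction among the input features. Their attributions sum to a known quantity, which gives the user a scale for reading them. Franceschi et al. (2024) replaced scalar attributions with *distributional values*, random variables that record which class turns into which when a feature joins a coalition. They define the *overall importance* of a feature as the probability that it changes the outcome.

Changes in different directions do not cancel in this score, and so the fixed total is lost. In a parity game every feature has importance one. Parity, however, is built entirely from interactions. The other running example of Franceschi et al. is a logistic multiclass classifier, whose logits have none. *How many features of such a model can be important at the same time?*

In this work we show that the scores obey a quadratic budget that depends on the number of classes and not on the number of features, and we find its asymptotically sharp constant (Section 3). Features can move probability between any of the $\binom d2$ pairs of classes, yet all pairs together carry asymptotically at most $d-1$ times what one pair can. Section 4 explains why known sensitivity bounds do not give this, and Section 5 works through some consequences. We end with related work and the questions that remain open. Proofs are in the appendix.

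## 2. Preliminaries

We first recall the constructions of Franceschi et al. (2024). A *categorical game* with players $[n]$ and $d\ge2$ classes assigns logits $\theta_S\in\mathbb R^d$ to each coalition $S\subseteq[n]$. Its payoff is
$$v(S)=\arg\max_r\{\theta_{S,r}+\varepsilon_r\},$$
where all coalitions share one vector $\varepsilon$ of independent standard Gumbel variables. For $d=2$ this is a Bernoulli game. Given a coalition structure $p=\{p^i\}$, the overall importance of player $i$ is
$$\iota_i(v)=\mathbb P\big(v(S\cup i)\ne v(S)\big),\qquad S\sim p^i \text{ independent of }\varepsilon .$$
It equals the sum of all the transition probabilities of $i$.

We use the coalition structures of semivalues (Dubey et al., 1981),
$$p^i(S)=\int t^{|S|}(1-t)^{n-1-|S|}\,d\lambda(t),$$
where $\lambda$ is a fixed probability measure on $(0,1)$. Set
$$\kappa_t=\frac1{\sqrt{2\pi t(1-t)}},\qquad \kappa=\int\kappa_t\,d\lambda(t),$$
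and assume $\kappa<\infty$. Uniform $\lambda$ gives the Shapley value (Owen, 1972), with $\kappa=\sqrt{\pi/2}$. The point mass at $1/2$ gives the Banzhaf value, with $\kappa=\sqrt{2/\pi}$.

**Remark 2.1 (On the reparameterization).** Franceschi et al. remark that their values do not depend on the choice of exact reparameterization. Correct marginals alone do not ensure this (see also Lorberbom et al., 2021). Between $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$, inverse-CDF sampling always changes the class, while Gumbel noise changes it with probability $2/3$. We therefore fix the Gumbel construction. Our upper bounds hold for any shared additive noise, with ties broken by a fixed priority.

## 3. The importance budget

We can now describe the models and state the main result.

**Definition 3.1 (Logit-additive games).** A categorical game is *logit-additive* if $\theta_S=b+\sum_{i\in S}w_i$ for some $b,w_1,\dots,w_n\in\mathbb R^d$.

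Such games arise from multiclass logistic regression, naive Bayes and generalized additive classifiers, at any input and any fixed baseline. We place no restriction on the weights. Taking suprema over all logit-additive games with $d$ classes and any number of players, define
$$B(d)=\sup\|\iota(v)\|_2,\qquad \Sigma(k,d)=\sup\max_{|A|=k}\sum_{i\in A}\iota_i(v),\qquad N(\alpha,d)=\sup\#\{i:\iota_i(v)\ge\alpha\}.$$

**Theorem 3.2 (Importance budget).**

*(i) There is an absolute constant $C$ such that $\kappa(d-1)\le B(d)\le C\kappa(d-1)$ for all $d$. As $d\to\infty$,*
$$B(d)=(\kappa+o(1))(d-1).$$

*(ii) As $k\to\infty$, uniformly in $d$,*
$$\Sigma(k,d)\le(\kappa+o(1))(d-1)\sqrt k,$$
*with asymptotic equality whenever $d=o(\sqrt k)$. For all $k$ and $d$, $\Sigma(k,d)$ has order $\min\{k,d\sqrt k\}$, with constants depending only on $\lambda$.*

*(iii) As $\alpha\to0$, uniformly in $d$,*
$$N(\alpha,d)=(\kappa^2+o(1))\frac{(d-1)^2}{\alpha^2}.$$

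Part (ii) bounds the whole ranked profile: the $k$-th largest score is at most $(\kappa+o(1))(d-1)/\sqrt k$. It also locates a threshold. Additivity forces the average importance of $n$ features to vanish exactly when $d=o(\sqrt n)$.

### 3.1. An extremal game

One family gives the sharp lower bounds.

**Example 3.3 (The ladder game).** Let $n=2m$ and $Z_S=|S\cap[m]|-|S\setminus[m]|$. Label the classes $0,\dots,d-1$ and put
$$\theta_{S,r}=\beta\,(rZ_S-r^2/2).$$
As $\beta\to\infty$, the payoff becomes $Z_S$ clipped to $[0,d-1]$. Half of the players move the prediction one class up and half move it one class down. Each player changes the outcome for exactly $d-1$ values of $Z_S$.

### 3.2. Charging transitions to classes

The upper bounds hold for each fixed value of the noise. Call $F:\{0,1\}^n\to[d]$ an *argmax rule* if $F=\arg\max_r\ell_r$ for affine scores $\ell_1,\dots,\ell_d$ that never tie on the cube. Tie-breaking by a fixed priority reduces to this case after a small change of the intercepts.

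Let $X$ have independent $\mathrm{Ber}(t)$ coordinates, and let $X^{\oplus i}$ be $X$ with bit $i$ flipped. Write $\mathrm{Inf}^t_i(F)=\mathbb P(F(X)\ne F(X^{\oplus i}))$. For almost every $\varepsilon$, a logit-additive game is an argmax rule $F_\varepsilon$, and
$$\iota_i(v)=\int\mathbb E_\varepsilon\,\mathrm{Inf}_i^t(F_\varepsilon)\,d\lambda(t).\tag{1}$$

**Lemma 3.4 (Weighted influences).** *For each $t\in(0,1)$ there are $C_t,\delta_t>0$ with the following property. Let $0<\delta\le\min\{\delta_t,1/\log d\}$, let $F$ be an argmax rule, and let $c\in[0,\infty)^n$ satisfy $\|c\|_2\le1$. Then there is $H\subseteq[n]$ with $|H|\le d\delta^{-36}$ and*
$$\sum_i c_i\,\mathrm{Inf}_i^t(F)\le(\kappa_t+C_t\delta)(d-1)+2\sum_{i\in H}c_i .$$

The idea is to charge each transition to whichever of its two classes has the lower mean score. The transitions charged to $r$ all cross the boundary of one polytope, the region where $r$ beats every class with a higher mean. Each halfspace defining this polytope excludes the mean of $X$. We show that, when no coordinate dominates, such a polytope asymptotically obeys the same influence bound as a single halfspace. The class with the highest mean is never charged, which leaves $d-1$ polytopes. The set $H$ removes the dominant coordinates for all pairs of classes at once.

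### 3.3. Properties

We close the section with some extensions and a comparison with scalar attributions. Let $\phi$ be the standard value operator for $p$, and let $P_r(S)=\mathbb P(v(S)=r)$. The usual aggregated score is $\iota_i^{\rm Abs}=\sum_r|\phi_i(P_r)|$.

**Proposition 3.5.**

*(i) Suppose that, up to a term common to all classes, each logit is a maximum of additive scores, with $d'$ scores in total. Then Theorem 3.2 holds for these games with $d'$ in place of $d$. The lower bounds hold already with two classes.*

*(ii) Every logit-additive game satisfies $\frac12\iota_i^{\rm Abs}\le\iota_i\le\frac{d-1}2\iota_i^{\rm Abs}$.*

*(iii) Every categorical game satisfies $\|\iota^{\rm Abs}\|_2\le\kappa\sqrt{8\pi\log d}$.*

*(iv) Flip each bit of a uniform input independently with probability $\rho$. As $\rho\to0$, an argmax rule changes its output with probability at most $(\sqrt{2/\pi}+o(1))(d-1)\sqrt\rho$, uniformly in $n$ and $d$.*

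Property (i) covers Euclidean nearest-prototype classifiers, whose budget is set by the number of prototypes. Property (iii) shows that the two scores live on different scales, $\sqrt{\log d}$ for $\iota^{\rm Abs}$ and $d$ for $\iota$. Property (iv) extends the noise stability theorem of Peres (2004) to any number of classes.

## 4. Some limitations of existing bounds

For Banzhaf weights, the total importance of an argmax rule is its average sensitivity. Theorem 3.2 bounds it by $(\sqrt{2/\pi}+o(1))(d-1)\sqrt n$. For two classes this is classical, so the issue is the dependence on $d$.

**Pair by pair.** A halfspace has average sensitivity at most $(\sqrt{2/\pi}+o(1))\sqrt n$ (O'Neil, 1971). Summing over pairs of classes loses a factor $d/2$.

**Class by class.** Kane (2014) proved that an intersection of $k\ge2$ halfspaces has average sensitivity $O(\sqrt{n\log k})$, and that this order is attained for $k\le2^n$. Summing over classes gives $O(d\sqrt{n\log d})$, the best earlier bound we know of. The logarithm cannot be removed for an individual class, because any intersection of $d-1$ halfspaces is a class region of some argmax rule.

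**Through scalar values.** Properties (ii) and (iii) use only the standard first-order Fourier argument. Together they give $B(d)\le\kappa(d-1)\sqrt{2\pi\log d}$, with the same loss.

## 5. Case studies

**Transition maps.** Franceschi et al. display one map over the features for each ordered pair of classes. For a logit-additive model, the two maps of a single pair can have total mass $(\kappa+o(1))\sqrt n$. By Theorem 3.2(ii), for fixed $\gamma>0$ at most $(1+o(1))(d-1)/\gamma$ pairs can reach a fraction $\gamma$ of that mass.

**Aggregation bias without interactions.** Take the limiting ladder game with $d$ fixed and $n\to\infty$. Each of a player's $d-1$ transitions has probability at least $(\kappa-o(1))/\sqrt n$ (Appendix C), and Theorem 3.2(ii) forces asymptotic equality. Inflow and outflow then cancel to leading order at every intermediate class. Hence $\iota_i^{\rm Abs}\sim2\kappa/\sqrt n$, while $\iota_i\sim(d-1)\kappa/\sqrt n$. The factor $(d-1)/2$ in Proposition 3.5(ii) is therefore sharp.

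**Lead changes.** Suppose $n$ districts report their votes for $d$ candidates in uniformly random order, with ties broken by a fixed priority. The expected number of lead changes is the total Shapley importance of an argmax rule. It is at most $(1+o(1))(d-1)\sqrt{\pi n/2}$, whatever the sizes and results of the districts.

## 6. Conclusions

**Related work in XAI.** The games, the importance score and the ordering of transitions used in Proposition 3.5(ii) appear in Franceschi et al. (2024). Biccari et al. (2026) characterize Shapley values for vector outputs, and Sarpe et al. (2026) compute power indices for plurality-voting ensembles. We know of no earlier extremal bound on overall importance.

**Related work in Boolean and Gaussian analysis.** The closest result is that of Kane (2014), and Lemma A.3 localizes his use of coordinatewise monotonicity. Its Gaussian predecessor is due to Nazarov (see Klivans et al., 2008), whose argument gives Lemma A.1 with a larger constant. We obtain the sharp constant with the rotation device of Kane (2010).

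Lemma A.2 uses invariance for polytopes (Harsha et al., 2010), with the smoothing of Chernozhukov et al. (2013) and a randomized replacement in the spirit of Deng & Zhang (2020). Appendix B adapts the critical-index method (Servedio, 2007; Gopalan et al., 2010), selecting coordinates by leverage as in outlier removal (Dunagan & Vempala, 2004). Our contribution is the charging scheme and its discrete implementation with no loss in the leading constant.

**Limitations.** The error terms are not optimized, and the proof gives no useful numerical bound for small models. We do not determine $B(d)$ exactly for fixed $d$. For Banzhaf weights, a single decisive player shows that $B(2)>\kappa$. For Shapley weights we do not know whether $B(d)=\sqrt{\pi/2}\,(d-1)$ for every $d$. Some restriction on $\lambda$ is necessary, since leave-one-out weights give importance one to every player of an AND game.

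**Wrap up.** Additive logits impose a sharp limit on how many features can be important. A natural next case is that of interactions of order $q$. The recent bound $8q\sqrt n$ on the average sensitivity of degree-$q$ polynomial threshold functions (OpenAI, 2026), applied to each pair of classes, gives total Banzhaf importance $O(qd^2\sqrt n)$. We do not know the correct dependence on $d$ there.

## A. Polytopes whose halfspaces exclude the mean

In Appendices A and B, $t$ is fixed. Constants $C$ depend only on $t$ and may change from line to line. The parameter $\delta$ lies below a threshold depending only on $t$, and $\log d\le1/\delta$. Unmarked norms are Euclidean.

Put $\sigma=\sqrt{t(1-t)}$ and $Y_i=(X_i-t)/\sigma$. For a function $g$ on the cube and a given coordinate $i$, let $g^+$ and $g^-$ be its values with $X_i$ set to $1$ and $0$. Direct computation gives
$$\mathbb E[g^+-g^-]=\sigma^{-1}\mathbb E[Y_i\,g].\tag{2}$$

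In this appendix,
$$D(y)=\max_j\,(u_j\cdot y+h_j)$$
is a maximum of at most $d$ affine functions with $\|u_j\|=1$. We write $j(y)$ for the least maximizing index.

### A.1. The Gaussian estimate

**Lemma A.1.** *If $G$ is a standard Gaussian vector and $a<b<\min_jh_j$, then*
$$\mathbb P(a<D(G)<b)\le(b-a)/\sqrt{2\pi}.$$

*Proof.* Let $G'$ be an independent copy of $G$, and put $G_\varphi=G\cos\varphi+G'\sin\varphi$. For $z<\min_j h_j$, each set $\{\varphi:u_j\cdot G_\varphi\le z-h_j\}$ is empty or an arc of length less than $\pi$. An intersection of such arcs is empty or an arc. Thus $\{\varphi:D(G_\varphi)\le z\}$ has at most two boundary points.

Clip $D(G_\varphi)$ to $[a,b]$. By the coarea formula, the resulting Lipschitz function of $\varphi$ has total variation at most $2(b-a)$ around the circle. Its derivative is almost everywhere
$$\mathbf 1\{a<D(G_\varphi)<b\}\;u_{j(G_\varphi)}\cdot\dot G_\varphi .$$
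For each $\varphi$, the vectors $G_\varphi$ and $\dot G_\varphi$ are independent standard Gaussians. The expected total variation is therefore $2\pi\sqrt{2/\pi}\;\mathbb P(a<D(G)<b)$, and the claim follows. ∎

### A.2. Transfer to the cube

From now on, set $\eta=\delta^2$, $\zeta=\delta^3$ and $\tau=\delta^{15}$, and assume
$$\|u_j\|_\infty\le\tau,\qquad h_j\ge2\eta\qquad\text{for all }j.\tag{3}$$
Let $\mathcal S=\{y:0<D(y)<\eta+\zeta\}$.

**Lemma A.2.** *Under (3), $\mathbb P(Y\in\mathcal S)\le\eta/\sqrt{2\pi}+C\zeta$.*

*Proof.* Put $\beta=\delta^{-4}$ and
$$\tilde D(y)=\beta^{-1}\log\sum_j e^{\beta(u_j\cdot y+h_j)},$$
so that $D\le\tilde D\le D+\zeta$. Choose a smooth $g:\mathbb R\to[0,1]$ that equals $1$ on $[0,\eta+2\zeta]$, vanishes outside $(-\zeta,\eta+3\zeta)$, and satisfies $|g^{(l)}|\le C\zeta^{-l}$ for $l\le3$. Then $\Psi=g\circ\tilde D$ satisfies
$$\mathbf 1_{\mathcal S}\le\Psi\le\mathbf 1\{-2\zeta<D<\eta+3\zeta\}.$$
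Since $\eta+3\zeta<2\eta$, Lemma A.1 gives $\mathbb E\Psi(G)\le(\eta+5\zeta)/\sqrt{2\pi}$. It remains to compare $G$ with $Y$.

Let $\omega_j(y)$ be the softmax weights associated with $\tilde D$, and put $R_i(y)=\sum_j\omega_j(y)|u_{ji}|^3$. The derivative $\partial_i^l\tilde D$ is $\beta^{l-1}$ times the $l$-th cumulant of $u_{ji}$ under these weights. The chain rule and Hölder's inequality give $|\partial_i^3\Psi|\le C\beta^3R_i$. Moreover $\sum_iR_i\le\tau$, and since $2\beta\tau\le1$,
$$e^{-|z|}R_i(y)\le R_i(y+ze_i)\le e^{|z|}R_i(y).\tag{4}$$

Let $W$ have independent coordinates, each distributed as $Y_i$ with probability $\rho$ and as $G_i$ otherwise. Let $W^{(i)}$ be $W$ with coordinate $i$ set to zero. Then
$$\frac d{d\rho}\mathbb E\Psi(W)=\sum_i\mathbb E\big[\Psi(W^{(i)}+Y_ie_i)-\Psi(W^{(i)}+G_ie_i)\big].$$
The first two moments of $Y_i$ and $G_i$ agree. By Taylor's theorem and the upper bound in (4), the $i$-th term is at most $C\beta^3\,\mathbb ER_i(W^{(i)})$ in absolute value. By the lower bound in (4) and independence, $\mathbb ER_i(W^{(i)})\le e\,\mathbb ER_i(W)$. Summing over $i$ and integrating over $\rho$ gives
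$$|\mathbb E\Psi(Y)-\mathbb E\Psi(G)|\le C\beta^3\tau=C\zeta .\qquad∎$$

### A.3. From the shell to influences

**Lemma A.3.** *Under (3), every $c\ge0$ with $\|c\|\le1$ satisfies*
$$\sum_ic_i\,\mathrm{Inf}_i^t\big(\mathbf 1\{D(Y)>0\}\big)\le\kappa_t+C\delta .$$

*Proof.* Define
$$\chi_i(y)=\mathrm{sgn}(u_{j(y),i})\,\mathbf 1\{D(y)>0\},\qquad\psi=(1-D_+/\eta)_+ ,$$
with $\mathrm{sgn}\,0=0$. The vector $u_{j(y)}\mathbf 1\{D(y)>0\}$ is a subgradient of the convex function $D_+$. Hence $\chi_i^+\ge\chi_i^-$ on every edge in direction $i$.

Call an edge *cut* if exactly one endpoint has $D>0$. The affine function active at that endpoint is positive there and nonpositive at the other, so its $i$-th coefficient is nonzero. On a cut edge we thus have $\chi_i^+-\chi_i^-=1$ and $\max(\psi^+,\psi^-)=1$. It follows that on every edge
$$\mathbf 1\{\text{cut}\}\le(\chi_i^+-\chi_i^-)\max(\psi^+,\psi^-)\le(\chi_i\psi)^+-(\chi_i\psi)^-+|\psi^+-\psi^-|.$$
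By (2), the sum in the lemma is at most
$$\sigma^{-1}\mathbb E\Big[\psi\sum_ic_i\chi_iY_i\Big]+\sum_ic_i\,\mathbb E|\psi^+-\psi^-|,\tag{5}$$
where the $i$-th difference is taken in direction $i$.

*The first term.* Its integrand vanishes outside $\mathcal S$. Let $A_j=\sum_ic_i\,\mathrm{sgn}(u_{ji})Y_i$. Hoeffding's inequality gives $\mathbb P(A_j>z)\le e^{-2\sigma^2z^2}$ for $z>0$. By Lemma A.2, the expectation is at most
$$\frac{\mathbb P(Y\in\mathcal S)}{\delta}+\mathbb E\Big(\max_jA_j-\frac1\delta\Big)_+\le C\delta+e^{1/\delta}\int_{1/\delta}^\infty e^{-2\sigma^2z^2}dz\le C\delta .$$

*The second term.* Suppose $\psi^+\ne\psi^-$ on an edge in direction $i$. Let $y$ be the endpoint with larger $D$, let $y'$ be the other, and put $j=j(y)$. Then $D(y)>0$, $D(y')<\eta$, and
$$0<D(y)-D(y')\le u_{ji}(y_i-y_i')=|u_{ji}|/\sigma\le\zeta .$$
Hence $y\in\mathcal S$, $u_{ji}y_i>0$, and $|\psi^+-\psi^-|\le|u_{ji}|/(\sigma\eta)$.

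Write $\mu(1)=t$ and $\mu(0)=1-t$. Counting each such edge at its endpoint $y$ bounds the second term of (5) by
$$\frac1{\sigma\eta}\mathbb E\big[\mathbf 1_{\mathcal S}(Y)\,V_{j(Y)}\big],\qquad V_j=\sum_ic_i|u_{ji}|\frac{\mathbf 1\{u_{ji}Y_i>0\}}{\mu(X_i)} .$$
For fixed $j$ we have $\mathbb EV_j=\sum_ic_i|u_{ji}|\le1$. The summands are independent, and the $i$-th lies in $[0,c_i\tau/\sigma^2]$. Hoeffding's inequality and a union bound give
$$\mathbb E\max_j(V_j-1)_+\le C\tau\sqrt{\log 2d}\le C\zeta .$$
The second term is therefore at most $(\mathbb P(Y\in\mathcal S)+C\zeta)/(\sigma\eta)$, which is at most $\kappa_t+C\delta$ by Lemma A.2. ∎

## B. Proof of Lemma 3.4

We write $a_T$ for the restriction of a vector $a$ to the coordinates in $T$.

### B.1. Rapidly decaying weights

**Lemma B.1.** *There are $K\ge2$ and $\vartheta\in(0,1)$, depending only on $t$, such that the following holds. Let $\ell$ be affine with gradient $a$, and let $T_0\supseteq\dots\supseteq T_m$ satisfy $0<\|a_{T_l}\|\le\|a_{T_{l-1}}\|/K$ for $1\le l\le m$. Then every $c\ge0$ with $\|c\|\le1$ satisfies*
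$$\sum_{i\in T_m}c_i\,\mathrm{Inf}_i^t(\mathbf 1\{\ell>0\})\le\vartheta^m/\sigma .$$

*Proof.* Given the bits outside $T_l$, let $M_l$ be the conditional mean of $\ell(X)$. The conditional standard deviation is $\nu_l=\sigma\|a_{T_l}\|$. Put
$$\Phi_l=\nu_l/\max(\nu_l,|M_l|)\le1 .$$
Condition on the bits outside $T_{l-1}$ and rescale so that $\nu_{l-1}=1$. Then $\nu_l\le1/K$ and $M_l=M+Z$, where $M=M_{l-1}$ is fixed, $\mathbb EZ=0$, $\frac34\le\mathbb EZ^2\le1$ and $\mathbb EZ^4\le C$. There are two cases.

- If $|M|\le1$, then $\Phi_{l-1}=1$. The Paley–Zygmund inequality gives $\mathbb P(|M_l|\ge\frac14)\ge\gamma$, where $\gamma>0$ depends only on $t$. Thus $\mathbb E\Phi_l\le1-\gamma+4/K$.
- If $|M|>1$, then $\Phi_{l-1}=1/|M|$. Cantelli's inequality gives
$$\mathbb P(|M_l|<|M|/4)\le\frac1{1+9M^2/16}\le\frac2{3|M|}.$$
Thus $\mathbb E\Phi_l\le(2/3+4/K)/|M|$.

For large $K$, both bounds are at most $\vartheta\,\Phi_{l-1}$ with $\vartheta<1$. Unconditionally, then, $\mathbb E\Phi_m\le\vartheta^m$.

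Now condition on the bits outside $T_m$, and let $g=\mathbf 1\{\ell>0\}$. This function is increasing or decreasing in each bit, so by (2) its influences are $|\mathbb E[gY_i]|/\sigma$. By the Cauchy–Schwarz and Bessel inequalities, their $c$-weighted sum is at most $\sqrt{\mathrm{Var}\,g}/\sigma$. Chebyshev's inequality gives
$$\mathrm{Var}\,g\le\mathbb P(|\ell-M_m|\ge|M_m|)\le\Phi_m^2 .$$
Averaging over the conditioning proves the lemma. ∎

### B.2. One exceptional set for all pairs

For an unordered pair of classes $e=\{r,s\}$, let $E_{e,i}$ be the event $\{F(X),F(X^{\oplus i})\}=e$. Put
$$J_e=\sum_ic_i\,\mathbb P(E_{e,i}),\qquad J=\sum_eJ_e=\sum_ic_i\,\mathrm{Inf}_i^t(F).$$
Let $\mathcal V$ be the span of the gradients of $\ell_1,\dots,\ell_d$. Define $T_0=[n]$ and
$$T_l=\{i\in T_{l-1}:\ |a_i|\le\delta^{16}\|a_{T_{l-1}}\|\text{ for all }a\in\mathcal V\}.$$
Let $\Pi$ be the orthogonal projector onto $\{a_{T_{l-1}}:a\in\mathcal V\}$. Then $a_i^2\le\Pi_{ii}\|a_{T_{l-1}}\|^2$ for $i\in T_{l-1}$, and $\operatorname{tr}\Pi\le d$. Each step therefore removes at most $d\delta^{-32}$ coordinates.

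Put $m=\lceil\delta^{-2}\rceil$ and $L=\lceil m/\delta\rceil\le\delta^{-4}$. For a pair $e=\{r,s\}$, let $a$ denote the gradient of $\ell_s-\ell_r$. Say that $e$ *drops* at step $l$ if $\|a_{T_l}\|<\|a_{T_{l-1}}\|/K$. Say that it is *unsettled* at step $l$ if this is one of its first $m$ drops.

Each pair is unsettled at most $m$ times. So at some step $l\le L$, the unsettled pairs satisfy $\sum J_e\le\delta J$. Fix this step and put $T=T_l$ and $H=[n]\setminus T$. Then $|H|\le d\delta^{-36}$, and the coordinates in $H$ contribute at most $\sum_{i\in H}c_i$ to $J$.

Write $J_e^T=\sum_{i\in T}c_i\,\mathbb P(E_{e,i})$. The event $E_{e,i}$ requires a sign change of $\ell_s-\ell_r$. The pairs that are not unsettled are of three kinds.

1. Pairs with $a_T=0$. These have $J_e^T=0$.
2. Pairs with $a_T\ne0$ that drop at step $l$. These have dropped at least $m$ times before. Apply Lemma B.1 to the chain consisting of $T_0$, the sets at their first $m-1$ drops, and $T$. The sum of their $J_e^T$ is at most $d^2\vartheta^m/\sigma\le\delta$, because $d\le e^{1/\delta}$.
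3. Pairs with $a_T\ne0$ that do not drop at step $l$. We call these *regular*. They satisfy $\|a_T\|_\infty\le K\delta^{16}\|a_T\|$.

Consequently,
$$(1-\delta)J\le\sum_{i\in H}c_i+\delta+\sum_{e\text{ regular}}J_e^T.\tag{6}$$

### B.3. Separating the mean scores

Condition (3) requires a gap between mean scores. We create one by revealing a few more bits. Let $U\subseteq T$ contain each element independently with probability $1-\delta$, independently of $X$. Let $\bar\ell_r$ be the conditional mean of $\ell_r(X)$ given $U$ and the bits outside $U$. Call a regular pair *separated* if
$$\|a_U\|\ge\tfrac12\|a_T\|\qquad\text{and}\qquad|\bar\ell_s-\bar\ell_r|\ge2\eta\sigma\|a_T\| .$$

Fix a regular pair and any value of $X$, so that only $U$ is random. Markov's inequality, applied to $\|a_{T\setminus U}\|^2$, shows that the first condition fails with probability at most $4\delta/3$. For the second, write
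$$\bar\ell_s-\bar\ell_r=(\ell_s-\ell_r)(X)-\sum_{i\in T}a_i(X_i-t)\mathbf 1\{i\in U\}.$$
The summands are independent and bounded by $K\delta^{16}\|a_T\|$. Their total variance is at least $\delta\|a_T\|^2/C$. By the Berry–Esseen theorem, the second condition fails with probability at most $C(\eta+\delta^{16})/\sqrt\delta\le C\delta$.

These estimates hold for every value of $X$, and $E_{e,i}$ depends only on $X$. Hence, for regular $e$ and $i\in T$,
$$\mathbb P(E_{e,i},\ i\in U,\ e\text{ separated})\ge(1-C\delta)\,\mathbb P(E_{e,i}).\tag{7}$$

### B.4. Charging

Now condition on $U$ and the bits outside $U$. This determines the means $\bar\ell_r$ and the separated pairs, while the bits in $U$ remain independent $\mathrm{Ber}(t)$.

Let $\mathcal N_r$ be the set of classes $s$ such that $\{r,s\}$ is separated and $\bar\ell_s>\bar\ell_r$. Each separated pair is recorded in exactly one of these sets. A class with the largest mean has $\mathcal N_r=\emptyset$, so at most $d-1$ of the sets are nonempty. For each nonempty one, define
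$$D_r=\max_{s\in\mathcal N_r}\frac{\ell_s-\ell_r}{\sigma\|a_U\|}=\max_{s\in\mathcal N_r}\left(\frac{a_U}{\|a_U\|}\cdot Y_U+\frac{\bar\ell_s-\bar\ell_r}{\sigma\|a_U\|}\right),$$
where in each term $a$ is the gradient of $\ell_s-\ell_r$. The unit vectors have entries of size at most $2K\delta^{16}\le\tau$, and the intercepts are at least $2\eta$. Thus (3) holds.

Let $s\in\mathcal N_r$ and $i\in U$. On $E_{\{r,s\},i}$, the endpoint labelled $r$ has $D_r<0$ and the endpoint labelled $s$ has $D_r>0$. For fixed $i$, these events are disjoint as $s$ varies. Lemma A.3 therefore gives, conditionally,
$$\sum_{s\in\mathcal N_r}\sum_{i\in U}c_i\,\mathbb P(E_{\{r,s\},i})\le\kappa_t+C\delta .$$
Sum over $r$, average over the conditioning and use (7). This yields
$$(1-C\delta)\sum_{e\text{ regular}}J_e^T\le(d-1)(\kappa_t+C\delta).$$
Together with (6), this proves Lemma 3.4. ∎

## C. Proofs of Theorem 3.2 and Proposition 3.5

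### C.1. Upper bounds

*(i)* Let $B_t(d)$ be the supremum of $\|\mathrm{Inf}^t(F)\|_2$ over argmax rules with $d$ scores. Take $\delta=\min\{\delta_t,1/\log d\}$ in Lemma 3.4. Since $\sum_{i\in H}c_i\le\sqrt{|H|}$,
$$B_t(d)\le(\kappa_t+C_t\delta)(d-1)+2\sqrt d\,\delta^{-18}.$$
Hence $\limsup_{d\to\infty}B_t(d)/(d-1)\le\kappa_t$ for each $t$. Also $B_{1/2}(d)\le C_0(d-1)$ for an absolute constant $C_0$.

To integrate over $t$ we need a uniform bound. Suppose $t\le\frac12$; otherwise complement all bits. Let $R$ contain each coordinate independently with probability $2t$, and let $F_R$ be $F$ with the bits outside $R$ set to zero. Then
$$\mathrm{Inf}_i^t(F)=\mathbb E\big[\mathrm{Inf}_i^{1/2}(F_R)\mid i\in R\big].$$
Jensen's inequality gives
$$\sum_i\mathrm{Inf}_i^t(F)^2\le\frac1{2t}\,\mathbb E\sum_{i\in R}\mathrm{Inf}_i^{1/2}(F_R)^2 .$$
Since $1/(2t)\le\pi\kappa_t^2$,
$$B_t(d)\le\sqrt\pi\,\kappa_t\,B_{1/2}(d)\le\sqrt\pi\,C_0\,\kappa_t(d-1).\tag{8}$$
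By (1) and Minkowski's inequality, $B(d)\le\int B_t(d)\,d\lambda(t)$. The bound for all $d$ follows from (8). The asymptotic bound follows from the reverse Fatou lemma, with (8) as the integrable majorant.

*(ii)* Let $\Sigma_t(k,d)$ be the largest total influence of an argmax rule on $k$ bits. Conditioning on the bits outside $A$ in (1) gives $\Sigma(k,d)\le\int\Sigma_t(k,d)\,d\lambda(t)$.

For $d\le k$ and large $k$, apply Lemma 3.4 with $c_i=k^{-1/2}$ and $\delta=1/\log k$. This gives
$$\Sigma_t(k,d)\le\Big(\kappa_t+\frac{C_t}{\log k}\Big)(d-1)\sqrt k+2d(\log k)^{36}.$$
For $d>k$ we have $\Sigma_t(k,d)\le k\le d-1$. Therefore
$$\limsup_{k\to\infty}\ \sup_d\frac{\Sigma_t(k,d)}{(d-1)\sqrt k}\le\kappa_t .$$
Since $\Sigma_t(k,d)\le\sqrt k\,B_t(d)$, (8) again lets us integrate over $t$. The bound for all $k$ and $d$ follows from $\Sigma(k,d)\le\min\{k,\sqrt k\,B(d)\}$.

*(iii)* Suppose $k\ge\kappa^2(d-1)^2/\alpha^2$ players have importance at least $\alpha$. Then $k\to\infty$ as $\alpha\to0$, uniformly in $d$. By (ii), $k\alpha\le(\kappa+o(1))(d-1)\sqrt k$, which is the required bound.

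### C.2. Lower bounds

Consider the ladder game in the limit $\beta\to\infty$. For fixed $n$ and $d$, finite values of $\beta$ approximate its importances arbitrarily well. A player $i\le m$ changes the outcome when $Z_S\in\{0,\dots,d-2\}$. A player $i>m$ does so when $Z_S\in\{1,\dots,d-1\}$.

Given $t$ and $i$, the variable $Z_S$ is a sum of $m-1$ independent differences of two $\mathrm{Ber}(t)$ variables, plus or minus one more such variable. The lattice local limit theorem gives
$$\sup_{z\in\mathbb Z}\Big|\sqrt n\,\mathbb P(Z_S=z\mid t)-\kappa_t\,e^{-z^2/(2nt(1-t))}\Big|\to0 .$$
By Fatou's lemma, $\mathbb P(Z_S=z)\ge(\kappa-o(1))/\sqrt n$ uniformly over $0\le z<d$, provided $d=o(\sqrt n)$. Every player then has
$$\iota_i\ge(\kappa-o(1))(d-1)/\sqrt n.\tag{9}$$

Letting $n\to\infty$ with $d$ fixed gives $B(d)\ge\kappa(d-1)$. Taking $n=2\lfloor k/2\rfloor$, with one null player added if $k$ is odd, gives the asymptotic equality in (ii).

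For $d\le\sqrt n$, the same argument gives (9) with $\kappa$ replaced by the positive constant $\int\kappa_te^{-1/(2t(1-t))}d\lambda(t)$. For larger $d$, use $\lfloor\sqrt n\rfloor$ classes and send the other intercepts to $-\infty$. For bounded $k$, a single decisive player gives $\Sigma(k,d)\ge1$. This establishes the order $\min\{k,d\sqrt k\}$.

For (iii), fix $\gamma\in(0,1)$ and let $n$ be the largest even integer not exceeding $(1-\gamma)\kappa^2(d-1)^2/\alpha^2$. As $\alpha\to0$, we have $d/\sqrt n\to0$ uniformly in $d$. By (9), all $n$ players eventually have importance greater than $\alpha$. Letting $\gamma\to0$ completes the proof of Theorem 3.2. ∎

### C.3. Proof of Proposition 3.5

*(i)* Add $\varepsilon_r$ to each score of class $r$. The payoff is then a function of the winning score, which is an argmax rule with $d'$ outputs. Applying a function cannot increase influences, so Appendix C.1 applies. For the lower bounds, assign the scores of the ladder game alternately to two classes. Every change of the winning score is then a change of class.

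*(ii)* We have
$$\phi_i(P_r)=\mathbb E\big[\mathbf 1\{v(S\cup i)=r\}-\mathbf 1\{v(S)=r\}\big],$$
which gives $\iota_i^{\rm Abs}\le2\iota_i$ and $\sum_r\phi_i(P_r)=0$. Rank the classes from $1$ to $d$ in nondecreasing order of $w_{i,r}$. A flip caused by $i$ almost surely raises the rank. Hence
$$\iota_i\le\sum_r\Big(\mathrm{rank}(r)-\frac{d+1}2\Big)\phi_i(P_r)\le\frac{d-1}2\,\iota_i^{\rm Abs}.$$

*(iii)* By convexity we may fix the noise, so that the game is an arbitrary map $F:\{0,1\}^n\to[d]$. Take $t=\frac12$, a unit vector $c\ge0$ and signs $s_{r,i}$. By (2) and the maximal inequality for sub-Gaussian variables,
$$\sum_{i,r}c_is_{r,i}\,\phi_i(\mathbf 1\{F=r\})=2\,\mathbb E\sum_ic_is_{F(X),i}Y_i\le2\,\mathbb E\max_r\sum_ic_is_{r,i}Y_i\le2\sqrt{2\log d}.$$
Optimizing over $c$ and the signs bounds $\|\iota^{\rm Abs}\|_2$ at $t=\frac12$. The restriction identity leading to (8) also holds for each $\phi_i$. It extends the bound to general $t$ at the cost of a factor $\sqrt\pi\,\kappa_t$. Integrating over $\lambda$ proves the claim.

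*(iv)* We use the reduction of Peres (2004). The probability of a change is half the sum of the noise sensitivities of the class indicators, so it is nondecreasing in $\rho\le\frac12$. We may therefore increase $\rho$ to $1/k$, where $k=\lfloor1/\rho\rfloor$.

Draw a uniform point of the cube and assign its coordinates independently and uniformly to $k$ blocks. Complement each block according to a new fair bit. Given the point and the blocks, the output is an argmax rule of these $k$ bits. Flipping one of them, chosen uniformly, produces exactly the noise of rate $1/k$. The probability of a change is thus at most $\Sigma_{1/2}(k,d)/k$, and Appendix C.1 gives the stated bound. ∎
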